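# On the length of the adaptive lasso path, with an application to the proportional hazards model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An adaptive lasso penalty added to a quadratic approximation of the likelihood gives a piecewise-linear path, commonly supposed to have $O(p)$ knots for $p$ variables. We show that this can fail, and give a remedy. Let the initial estimator be Gaussian, with a fixed, well-conditioned information matrix and coefficients of at most polylogarithmically many standard errors. With the usual weights the path can have $p^{5/4-\epsilon}$ knots with probability tending to one, and it has at most $p^{3/2+\epsilon}$, again with probability tending to one, over any polylogarithmic range of the regularization parameter. If coefficients may not oppose the signs of their initial estimates, the expected number of knots is $O(p)$ whenever the standardized coefficients are bounded. This sign-preserving path also has a computational oracle property under a minimum-signal condition. In the Cox model with smooth sub-Gaussian covariates, bounded coefficient norm and independent censoring, the unmodified path has $O\{(np)^{1/2}\log n\}$ expected knots on the event that the observed information is well conditioned.

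*Some key words*: Adaptive lasso; Least angle regression; Nonnegative garrote; Oracle property; Partial likelihood; Path complexity.

## 1. INTRODUCTION

We study the work needed to select variables along an adaptive lasso path. Zou (2008) replaced Cox's log partial likelihood by its quadratic expansion at the maximum and added the penalty of Zou (2006). Wang & Leng (2007) proposed the same device for general regression models. Least angle regression (Efron et al., 2004) follows the resulting path at a cost of $O(p^2)$ operations per knot. Zou (2008) proved the oracle property and made two statements about cost: the path costs about one least-squares fit, and the whole procedure costs about one Cox fit. The first presumes $O(p)$ knots and the second $O(n)$. To our knowledge neither count has been proved.

Existing theory concerns fixed weights. Mairal & Yu (2012) showed that a lasso path can have $(3^p+1)/2$ segments. Li & Singer (2018) proved a polynomial bound after adding Gaussian noise to the design, and Sharma (2026) gave a smaller bound in expectation. Schmelzer & Hastie (2026) discuss the remaining gap between observed and worst-case lengths. These results do not cover the adaptive path. Its design is a square root of the information matrix, which is deterministic in the limit, and a single random vector supplies both its response and its weights.

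Does sampling error alone keep such a path short? For a Gaussian initial estimator and well-conditioned information, we show in §3 that the answer depends on signs. The unmodified path has length polynomial in the dimension and the signal size, but can be superlinear even when the signals are weak. A sign constraint, which costs nothing in first-order asymptotics, makes the length linear for bounded signals. In §4 we treat the finite-sample Cox model with smooth covariates, and justify the second cost statement for $p\le n/\log^2n$ on the event that the information is well conditioned.

## 2. BACKGROUND

Let $\hat\beta^{\rm C}$ be the maximum partial likelihood estimator from $n$ observations, and let $\hat I$ be the observed information. Put $b=n^{1/2}\hat\beta^{\rm C}$ and $H=\hat I/n$. After rescaling $\beta$ and $\lambda$, the estimator of Zou (2008) is
$$
\beta(\lambda)=\arg\min_\beta\Big\{\tfrac12(\beta-b)^{\rm T}H(\beta-b)+\lambda\sum_{j=1}^pw_j|\beta_j|\Big\},\qquad w_j=|b_j|^{-\gamma},\tag{1}
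$$
where $\gamma>0$. With $r=b-\beta(\lambda)$ and $c=Hr$, it is characterized by
$$
c_j=\lambda w_j\,{\rm sgn}(\beta_j)\quad(\beta_j\ne0),\qquad |c_j|\le\lambda w_j\quad(\beta_j=0).\tag{2}
$$
Each sign pattern is valid on an interval of $\lambda$. There the slope is $\dot\beta_A=-H_{AA}^{-1}c_A/\lambda$, where $A$ is the active set. A knot is a value of $\lambda$ at which the slope changes. We write $K(I)$ for the number of knots in $I$, and $K$ for the total.

Let $\mathcal H_\kappa$ be the symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. For $H\in\mathcal H_\kappa$, (2) gives
$$
\|\dot\beta\|\le\kappa^2\|r\|/\lambda,\qquad\|r\|\le\kappa\|b\|,\tag{3}
$$
and all knots lie between $\lambda_-=\min_j|b_j|^{1+\gamma}/(\kappa p^{1/2})$ and $\lambda_+=\kappa\|b\|^{1+\gamma}$. By strong convexity, $\beta$ is Lipschitz in $(b,\lambda w)$ with a constant depending only on $\kappa$. Likewise, if $\tilde\beta$ satisfies (2) with $H(b-\tilde\beta)+e$ in place of $c$, then
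$$
\|\tilde\beta-\beta\|\le\|H^{-1}\|\,\|e\|.\tag{4}
$$

The *Gaussian model* is
$$
b\sim N(\theta,H^{-1}),\qquad H\in\mathcal H_\kappa\ \text{fixed},\tag{5}
$$
where $\theta=n^{1/2}\beta_0$ is the standardized true coefficient vector. It is exact for normal linear regression with a fixed design. It is also the usual large-sample approximation in the Cox model (Andersen & Gill, 1982). Unless stated otherwise, $C$ denotes a constant depending only on $\kappa$ and $\gamma$. All proofs are in the Appendix.

## 3. THE LENGTH OF THE PATH

### 3·1. *Main idea*

Take $\gamma=1$, $H_{jj}=1$ and $b_j>0$, and let $y=\sum_{k\ne j}H_{jk}r_k$ be the influence of the other variables. By (2),
$$
\beta_j>0\iff -y<b_j-\lambda/b_j,\qquad\beta_j<0\iff -y>b_j+\lambda/b_j.\tag{6}
$$
The first threshold is increasing in $b_j$, so sampling error spreads it out. The second has a minimum at $b_j=\lambda^{1/2}$, so a proportion of order $\eta^{1/2}$ of such thresholds can lie within $\eta$ of $2\lambda^{1/2}$. We construct a well-conditioned design in which a common influence oscillates about this value nearly $p^{1/2}$ times, with amplitude about $p^{-1/2}$. Each oscillation moves about $p^{3/4}$ variables into the model and out again.

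### 3·2. *The unmodified path*

**THEOREM 1.** *Let $\gamma=1$. For every $\epsilon>0$ there is a $\kappa$ with the following property. For all large $p$ there are $H\in\mathcal H_\kappa$ and $\theta$, with $\|\theta\|_\infty\le2\log^2p$, such that in model (5), as $p\to\infty$,*
$$
{\rm pr}\{K([\log^4p,\,2\log^4p])\ge p^{5/4-\epsilon}\}\to1.
$$

Sampling error does rule out the exponential growth of the worst case.

**THEOREM 2.** *Let $\gamma,\epsilon>0$. There are $a=a(\gamma)$ and $C=C(\kappa,\gamma,\epsilon)$ such that in model (5), for every $L\ge\max(p^\epsilon,\|\theta\|_\infty)$,*
$$
{\rm pr}\{K([1/L,L])>p^{3/2}L^a\}\le C/L.
$$

Thus, for $\gamma=1$ and polylogarithmic signals and ranges of $\lambda$, the worst exponent over well-conditioned designs lies between $5/4$ and $3/2$. We have not determined it. Taking $L$ to be a suitable power of $p+\|\theta\|_\infty$ covers $[\lambda_-,\lambda_+]$ with probability $1-O(1/p)$, and so bounds the whole path polynomially.

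### 3·3. *The sign-preserving path*

Now minimize (1) subject to $\beta_jb_j\ge0$ for all $j$, and let $K^+$ count the knots. For $\gamma=1$ this is the nonnegative garrote (Breiman, 1995; Yuan & Lin, 2007) applied to the quadratic approximation. It is computed by absorbing the signs of $b$ into the design and running the positive lasso of Efron et al. (2004).

Under the conditions of Theorem 1 of Zou (2008), the solution of (1) satisfies the constraint with probability tending to one. The oracle property is therefore retained.

**THEOREM 3.** *Let $H\in\mathcal H_\kappa$ and let $b$ have a density. Suppose that an integrable random vector $\xi$ satisfies $E\,{\rm div}\,W(b)=E\,\xi^{\rm T}W(b)$ for all compactly supported Lipschitz vector fields $W$. Then, for $0<\tau_0\le\infty$,*
$$
E\,K^+\{(0,\tau_0^{1+\gamma})\}\le Cp+C\Big\{p\sum_{j=1}^pE\,\xi_j^2\min(b_j^2,\tau_0^2)\Big\}^{1/2}.
$$

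For a smooth density $f$ one may take $\xi=-\nabla\log f(b)$. With $\tau_0=\infty$, the bound then involves only the information about the scales of the coordinates.

**COROLLARY 1.** *In model (5) the following hold.*

(i) $EK^+\le C(p+p^{1/2}\|\theta\|)$.

(ii) *If the $\theta_j$ are drawn independently from $N(0,\sigma_j^2)$, with arbitrary $\sigma_j\ge0$, then $EK^+\le Cp$.*

(iii) *Let $p\ge2$, let $\theta$ have support $\mathcal A$ of size $s$, and let $K^\circ$ count the knots of the sign-preserving path restricted to $\mathcal A$. There is $\alpha=\alpha(\kappa,\gamma)>0$ such that, if $\sum_{k\in\mathcal A}|\theta_k|^{-2\gamma}\le\alpha(\log p)^{-\gamma}$, then with probability at least $1-C/p$,*
$$
K^+\le K^\circ+R,\qquad\text{where } R\ge0,\quad ER\le C\{p+(ps\log p)^{1/2}\}.
$$

By (i), the sign constraint reduces the expected length in Theorem 1 to $O(p\log^2p)$. Hence the constraint cannot be removed from Theorem 3. Part (iii) is a computational oracle property: for $s\le p/\log p$, not knowing the true submodel costs $O_P(p)$ extra steps, however large the signals are.

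## 4. THE PROPORTIONAL HAZARDS MODEL

We now drop the Gaussian approximation. Let the observations $(y_i,x_i,d_i)$ be independent and identically distributed, with hazard $h_0(t)\exp(\beta_0^{\rm T}x)$ and failure indicator $d_i$.

*Condition* 1. Censoring is independent of the covariates and the failure time, and $\|\beta_0\|\le B$. The covariates have a positive, continuously differentiable density $f$. For every unit vector $v$, both $v^{\rm T}x$ and $v^{\rm T}\nabla\log f(x)$ have sub-Gaussian norm at most $B$.

Let $\Omega$ be the observable event that $\hat\beta^{\rm C}$ exists, is nonzero, and $\hat I/n\in\mathcal H_\kappa$.

**THEOREM 4.** *Under Condition 1, for $2\le p\le n$ and $\tau_0>0$, with $C=C(\kappa,\gamma,B)$,*
$$
E(K;\Omega)\le C(np)^{1/2}\log n,
$$
$$
E\big[K^+\{(0,\tau_0^{1+\gamma})\};\ \Omega,\ \|\hat\beta^{\rm C}\|\ge1/\kappa\big]\le Cp(1+\tau_0).
$$

No sparsity is assumed. For $p\le n/\log^2n$, the expected cost of the unmodified path on $\Omega$ is $O(np^2)$, the order of one evaluation of $\hat I$. The proof uses the equivariance of $(\hat\beta^{\rm C},\hat I)$ under linear transformations of the covariates, and does not cover discrete covariates.

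## APPENDIX

Symbols introduced within a proof are local to it.

### *Proof of Theorem 1*

Fix a small $\delta\in(0,1)$, on which all constants may depend. Put $M=\log^2p$, $q=\lfloor p/M\rfloor$, $\ell=p^{-\delta}$, $\rho=2+\delta$ and $\mu=\delta^2/12$. Let $L_i=\rho^{d-i}M^2$ for $0\le i\le d$, where $d$ is the largest integer for which $L_0\le\ell q^{1/2}$.

*Step* 1: *an oscillating quadratic programme.* We use repeated folding, an idea that goes back to Klee & Minty (1972) and Ben-Tal & Nemirovski (2001). For $z=(u_i,v_i)_{i=1}^d\ge0$ and real $t$, let $m_0=t$, $m_i=u_i+v_i$, $e_i=u_i-v_i-m_{i-1}+L_{i-1}$ and
$$
\mathcal E_t(z)=\tfrac12\sum_{i=1}^de_i^2+\tfrac12\mu\|z\|^2+\tfrac\delta6\sum_{i=1}^dL_im_i .
$$
Then $\nabla\mathcal E_t(z)$ equals $Qz$ plus an affine function of $t$, where $Q$ has eigenvalues in $[\mu,5]$.

Given $\sigma\in\{-1,1\}^d$ and $m_d\in[L_d/2,3L_d/2]$, set $e_{d+1}=0$ and define backwards
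$$
e_i=\sigma_i(e_{i+1}-\mu m_i-\delta L_i/6),\qquad m_{i-1}=L_{i-1}+\sigma_im_i-e_i .
$$
By induction, $\delta L_i/6\le m_i\le2L_i$ and $|e_{i+1}|\le\delta L_i/6$. Indeed these bounds give $|e_i|\le\delta L_{i-1}/6$ and $|m_{i-1}-L_{i-1}|\le(2+\delta/2)L_i$.

Let $(u_i,v_i)$ be $(m_i,0)$ if $\sigma_i=1$ and $(0,m_i)$ otherwise, and let $t=m_0\in[0,2L_0]$. The derivative of $\mathcal E_t$ in the positive member of pair $i$ is zero. In the other member it is $2(\delta L_i/6-e_{i+1})+\mu m_i$, which is positive and of exact order $L_i$. So $z$ is the unique minimizer of $\mathcal E_t$.

As $m_d$ varies, $t$ covers an interval. By uniqueness, the $2^d$ intervals obtained from different $\sigma$ are disjoint. We identify $t$ with $\lambda=M^2+M\ell t/(2L_0)$.

*Step* 2: *tracking $2\lambda^{1/2}$.* Let $k=\lceil1/\delta\rceil$, let $w(x)=1/\max(x,M/4)$, and let $\phi$ be the standard normal density. For $0\le i\le k$ put $R_i(\lambda)=E\min\{X,\lambda w(X)\}$, where $X\sim N(M+i,1)$. For $\lambda\ge M^2$,
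$$
R_i''(\lambda)=-\phi(\lambda^{1/2}-M-i)/(2\lambda).
$$
The functions $\phi(x-i)$ have linearly independent Taylor polynomials of degree $k$ at zero, by the Vandermonde determinant. Hence there are $\omega_i=O(1/M)$ with $\sum_i\omega_i\phi(x-i)=1/(M+x)+O(|x|^{k+1})$. Integrating twice gives, for $M^2\le\lambda\le M^2+M\ell$,
$$
\sum_i\omega_iR_i(\lambda)=2\lambda^{1/2}+\alpha+\alpha'\lambda+O(\ell^{k+3}),\qquad|\alpha|+M^2|\alpha'|=O(M).\tag{A1}
$$

*Step* 3: *the design.* Form the following groups of variables, on each of which $\theta$ is constant.

| Group | Size | Value of $\theta$ |
|---|---|---|
| One target group | $q$ | $M$ |
| Tracking group $i$, for $0\le i\le k$ | $q$ | $M+i$ |
| One chain group for each of $u_i$ and $v_i$ | $\lceil L_i^2/M\rceil$ | $M$ |
| Two source groups | $\lfloor p/4\rfloor$ each | $M/2$ and $2M$ |

The first three kinds are called working groups, and have total size $O(q)$. Any remaining variables have mean zero and form a separate identity block of $H$.

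Write $\bar v_G=|G|^{-1/2}\sum_{j\in G}v_j$. The matrix $H$ acts as the identity on within-group contrasts, and as
$$
\bar H=\begin{pmatrix}H_0+x_2x_2^{\rm T}&x_1&x_2\\x_1^{\rm T}&1&0\\x_2^{\rm T}&0&1\end{pmatrix}
$$
on the vector $\bar v$, with the sources listed last. Here $H_0$ is $Q$ on the chain groups and the identity on the other working groups. It also has symmetric entries $-\omega_i$ between the target and tracking group $i$, and $\eta=\mu/20$ between the target and each of $u_d$ and $v_d$. Finally,
$$
x_1=\frac{a_1}{\lfloor p/4\rfloor^{1/2}M/2},\qquad x_2=\frac{a_2}{\lfloor p/4\rfloor^{1/2}Ew(2M+Z)},\qquad Z\sim N(0,1),
$$
where the deterministic vectors $a_1$ and $a_2$, chosen below, satisfy
$$
\|a_1\|+M^2\|a_2\|=O(Mq^{1/2}).\tag{A2}
$$
Thus $\|x_1\|+\|x_2\|=o(1)$, and for large $p$ the eigenvalues of $H$ lie in $[\mu/2,6]$.

*Step* 4: *an approximate solution.* Write $b=\theta+H^{-1/2}g$ with $g\sim N(0,I)$. Then $b-\theta-g$ is constant on groups, and its normalized group sums are normal with bounded variance. By Gaussian concentration, with probability tending to one, $\|b-\theta\|_\infty=O(\log^{1/2}p)$ and
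$$
\overline{f(b)}_G=|G|^{1/2}Ef(\theta_G+Z)+O(\log^{1/2}p).\tag{A3}
$$
This holds simultaneously for all groups, for the Lipschitz functions $f(x)=x$, $\lambda w(x)$ and $\min\{x,\lambda w(x)\}$, and for the $2^{d+1}\le p$ endpoints $\lambda$ from Step 1. We work on this event, and fix an endpoint with its minimizer $z$.

Define $\tilde\beta$ and $\tilde c$ on the working groups as follows.

- On the target, $\tilde\beta_j=0$ and $\tilde c_j=b_j-2\lambda^{1/2}$.
- On the tracking groups, $\tilde c_j=b_j-\tilde\beta_j=\min(b_j,\lambda/b_j)$.
- On a chain group $G$, $\tilde\beta_j=\max(\varphi_j,0)$ and $\tilde c_j=\lambda w_j+\min(\varphi_j,0)$. Here $\varphi_j$ is $|G|^{-1/2}\{z-\nabla\mathcal E_t(z)\}_G$ plus the deviation of $b_j-\lambda w_j$ from its group average.

The first part of $\varphi_j$ has exact order $\log p$ and the second is $O(\log^{1/2}p)$. So $\varphi_j$ has one sign throughout $G$, and $|\varphi_j|<\lambda w_j$. All three definitions therefore satisfy (2). In each group, $\tilde c$ has the same contrasts as $\tilde r=b-\tilde\beta$.

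On the sources take $\tilde c=H\tilde r$, with $\tilde\beta=0$ on the first and $\tilde\beta$ chosen so that $\tilde c=\lambda w$ on the second. The working groups contribute $O(Mq/p)=o(M)$ to each of these coordinates. Hence $\tilde c_j\sim M/2$ and $\lambda w_j\sim2M$ on the first source, while $\tilde\beta_j\sim3M/2$ on the second. So (2) holds there as well.

Eliminating the sources, the normalized sums of $H\tilde r$ over the working groups are $H_0\bar{\tilde r}+a_1+\lambda a_2+O(\log p)$ in Euclidean norm. By (A1) and (A3), $\bar{\tilde c}-H_0\bar{\tilde r}$ is the sum of three terms:

- a deterministic affine function of $\lambda$, not depending on $\sigma$ or $m_d$, because the terms $Qz$ cancel;
- $\eta(m_d-L_d)$ in the target coordinate;
- an error of norm $O(\log p)$.

Let $a_1+\lambda a_2$ be the affine function. It satisfies (A2), since $L_0\le\ell q^{1/2}$. Then $\|\tilde c-H\tilde r\|\le\eta L_d/2+O(\log p)$, and (4) gives $\|\beta-\tilde\beta\|\le L_d/20+O(\log p)$.

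*Step* 5: *counting.* On the target, the true solution has $c_j=r_j+y$ for a common $y$. The target row of $\bar H-I$ has norm at most $2\eta$. Step 4 therefore gives, for large $p$,
$$
|q^{1/2}(y+2\lambda^{1/2})+\eta(m_d-L_d)|\le\eta L_d/4 .
$$
By (6), no target coefficient is negative at the endpoint $m_d=L_d/2$. At the endpoint $m_d=3L_d/2$, every target coefficient with $|b_j-\lambda^{1/2}|\le2q^{-1/4}$ is negative. Since $|\lambda^{1/2}-M|\le1$, the Dvoretzky–Kiefer–Wolfowitz inequality applied to $g$ shows that there are at least $q^{3/4}/C$ such coefficients at every such endpoint, with probability tending to one.

At most two of them can become negative at one knot, because $b_j+\lambda/b_j=-y$ is quadratic in $b_j$ and the $b_j$ are distinct. The number of knots is thus at least
$$
2^dq^{3/4}/C\ \ge\ (\ell q^{1/2}/M^2)^{\log2/\log\rho}\,q^{3/4}/C' .
$$
This exceeds $p^{5/4-\epsilon}$ for small $\delta$ and large $p$. □

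### *Proof of Theorem 2*

We may assume that $\epsilon\le1$ and that $L$ is large. Write $x\lesssim y$ if $x\le L^ay$ for some $a$ depending on $\gamma$ alone. Call an event negligible if its probability is $O(L^{-k})$ for every $k$. The parameters $\rho$, $\eta$, $\omega$ and $\delta$ below are negative powers of $L$ with exponents depending on $\gamma$ alone. Fix $\lambda\in[1/L,L]$.

*Freezing.* To freeze a set $F$ at $\sigma\in\{-1,0,1\}^F$ is to replace (2), for $k\in F$, by $\beta_k=0$ if $\sigma_k=0$ and by $c_k=\sigma_k\lambda w_k$ otherwise. The frozen problem is strongly convex. It retains the Lipschitz property and the first bound in (3). For $k\notin F$ put $u_k=\beta_k+c_k$ and $d_k=\big||u_k|-\lambda w_k\big|$. Then $\beta_k\ne0$ exactly when $|u_k|>\lambda w_k$.

*Localization.* For $\rho\le L^{-2}$ we can write
$$
b_k=b_k'+\rho\psi_kg_k,\qquad g\sim N(0,I)\ \text{independent of }b',
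$$
where $\psi_k=1$ for coordinates frozen at zero and $\psi_k=\min(1,|b_k'|^{1+\gamma})$ otherwise. To see this, express $b$ as a normal vector plus an independent $p$-dimensional Brownian motion at time $1/\kappa$. Stop coordinate $k$ when the remaining time first equals $\rho^2\psi_k^2$, evaluated at its current value, and use the strong Markov property.

Outside a negligible event, $\|b'\|_\infty\le2L$ and $g$ lies in the box $\|g\|_\infty\le2L$. Let $k$ be a coordinate not frozen at zero. On the box, $b_k/b_k'=1+O(\rho L)$ and $\lambda w_k\gtrsim1$. The derivative of $\lambda w_k$ with respect to $\rho g_k$ is $E_k\{1+O(\rho L)\}$, where $E_k$ is its value at $g=0$ and $1\lesssim|E_k|\lesssim1$.

Each $u_k$ is therefore Lipschitz in $g$ on the box, with constant $\lesssim\rho$. By Gaussian concentration there are functions $\bar u_k$ of $b'$ such that, outside a negligible event,
$$
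|u_k-\bar u_k|+\lambda\big|w_k-|b_k'|^{-\gamma}\big|\lesssim\rho\qquad(k\notin F).\tag{A4}
$$

**LEMMA A1.** *There is $a_1=a_1(\gamma)$ such that, for any frozen problem and any set $S$ of $m$ unfrozen coordinates, ${\rm pr}(d_k\le L^{-a_1}\text{ for all }k\in S)\le C_mL^{-m}$, where $C_m$ depends on $m,\kappa,\gamma,\epsilon$.*

*Proof.* Let $s_k\in\{-1,1\}$ be the sign of $\bar u_k$ for $k\notin F$, and let $s_k=\sigma_k$ for $k\in F$. For small $\rho$, (A4) shows that $u_k$ has sign $s_k$ whenever $|u_k|\ge\lambda w_k/2$. The solution then agrees with that of the problem constrained by $s_k\beta_k\ge0$ for $k\notin F$.

That problem depends on $b$ only through $z=Hb-\lambda(s_kw_k)_k$. Put $t=z-H\beta$ and $\varphi=\beta+t$. It suffices to bound ${\rm pr}(\|\varphi_S\|_\infty\le\delta)$.

For two values of $z$ the differences satisfy $\Delta\beta_k\Delta t_k\ge0$, so $|\Delta\varphi_k|=|\Delta\beta_k|+|\Delta t_k|$. If $\Delta z=e$ is supported on $S$, then $\Delta\beta^{\rm T}H\Delta\beta\le\|\Delta\varphi_S\|\|e\|$ and $e_S=(H\Delta\beta+\Delta t)_S$. Hence $\|e\|\le C\|\Delta\varphi_S\|$. Since $\varphi$ is Lipschitz in $z$, there is $\alpha=\alpha(\kappa)\in(0,1/2)$ such that
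$$
\|\Delta\varphi_S\|\ge\|e\|/C\quad\text{whenever }e\text{ is supported on }S\text{ and }\|\Delta z-e\|\le2\alpha\|e\|.\tag{A5}
$$

Split $g=g^1+g^2$ into independent normal vectors with variances $1-\omega^2$ and $\omega^2$. Condition on $b'$ and on $\|g^1\|_\infty\le L$. At $g=g^1$ we have $J=\partial z/\partial b=H+D$, where $D$ is diagonal with independent entries. Those indexed by $S$ have densities bounded by some $D_*\lesssim1/\rho$.

Let $\Pi$ be the spectral projection of $J$ for $[-\eta,\eta]$, so that $\Pi\preceq2\eta\,{\rm Im}(J-{\rm i}\eta)^{-1}$. We use the extension by Graf & Vaghi (2007) of an estimate of Minami (1996): if $A$ is a $k\times k$ complex matrix with ${\rm Im}\,A\succ0$, then
$$
\int_{\mathbb R^k}\det{\rm Im}\{{\rm diag}(v)-A\}^{-1}\,dv\le\pi^k .
$$
By the Schur complement formula, each principal block of $(J-{\rm i}\eta)^{-1}$ has this form, with $v$ the corresponding entries of $D$. So each principal $k\times k$ minor of $\Pi_{SS}$ has expectation at most $(2\pi\eta D_*)^k$.

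Choose $\eta$ with $\eta D_*\le L^{-2}$ and take $k=\lceil m/2\rceil$. If $\Pi_{SS}$ has $k$ eigenvalues above $\alpha^2$, the sum of these minors exceeds $\alpha^{2k}$. This has probability at most $C_mL^{-m}$. Otherwise there is a subspace $U\subset\mathbb R^S$, of dimension at least $m/2$, on which $\|\Pi e\|\le\alpha\|e\|$.

Fix such a $g^1$. For $e\in U$ let $v(e)={\rm diag}(\psi)^{-1}J^{-1}(I-\Pi)e$, with $J$ inverted on the range of $I-\Pi$. Since $1/\psi_k\lesssim1+|D_k|$ and $D=J-H$, we have $\|v(e)\|\lesssim\|e\|/\eta$.

Suppose two values of $g^2$ with $\|g^2\|_\infty\le\omega L$ differ by $v(e)$. Then $\Delta z=\rho(e-\Pi e+e')$, where the nonlinear remainder satisfies $\|e'\|\lesssim\omega\|e\|/\eta$. For small $\omega$, (A5) applies and gives $\|\Delta\varphi_S\|\gtrsim\rho\eta\|v(e)\|$.

So on each affine subspace parallel to $v(U)$, such values of $g^2$ with $\|\varphi_S\|_\infty\le\delta$ form a set of diameter $\lesssim m^{1/2}\delta/(\rho\eta)$. Choose $\delta=L^{-a_1}$ so that this diameter is at most $m^{1/2}\omega L^{-2}$. The set then has conditional probability at most $C_mL^{-m}$. □

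Next fix $j$ with $\nu=\|H_{-j,j}\|>0$. Put $h=H_{-j,j}/\nu$, $x=H_{-j,-j}^{-1}h$ and $\pi_k=h_k^2+x_k^2$. For a sufficiently small $\alpha=\alpha(\kappa)$ let
$$
F_j=\{j\}\cup\{k:\pi_k>\alpha/m\},
$$
so that $|F_j|\le Cm$.

**LEMMA A2.** *There is $a_2=a_2(\gamma)$ such that, if $F_j$ is frozen at any $\sigma$ with $\sigma_j=0$, then for all $t>0$,*
$$
{\rm pr}\big(\big||c_j|-\lambda w_j\big|\le\nu t\big)\le L^{a_2}t+C_mL^{-m}.
$$

*Proof.* Put $\delta=L^{-a_1}$. Suppose that the unfrozen coordinates with $d_k\le\delta$ have total $\pi$-weight above $2\alpha$. Then the sum of $\pi_{k_1}\cdots\pi_{k_m}$ over ordered tuples of distinct such coordinates exceeds $\alpha^m$. By Lemma A1 and Markov's inequality, this has probability at most $C_mL^{-m}$. The same argument applies to the coordinates with $|b_k|\le1/L$.

Localize so finely that the left side of (A4) is at most $\delta/4$. Call $k\notin F_j$ settled if $\big||\bar u_k|-\lambda|b_k'|^{-\gamma}\big|\ge\delta/2$ and $|b_k'|\ge1/(2L)$. Except with probability $C_mL^{-m}$, the unsettled coordinates have weight at most $4\alpha$, and the signs of the settled coefficients are determined by $b'$. Condition on $b'$ and freeze the settled coordinates at those signs as well.

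Let $v_k=x_k/\psi_k$ if $k\ne j$ is frozen at zero, and $v_k=\sigma_kh_k/E_k$ if $k$ is frozen at $\sigma_k=\pm1$. Let $v_k=0$ otherwise. Then $\|v\|\lesssim1$.

Move $g$ by $sv/\rho$ within the box, where $s>0$, and put $y=\Delta r-sx$ with $x_j=0$. There are three cases.

- On coordinates frozen at zero, $y_k=0$.
- On the other frozen coordinates, $|(Hy)_k|\le C\rho Ls|h_k|$.
- On unsettled coordinates, $\Delta r_k\Delta c_k\le0$, that is, $(y_k+sx_k)\{(Hy)_k+sh_k\}\le0$.

Summing $y_k(Hy)_k$ gives $\|y\|^2\le Cs(\alpha^{1/2}+\rho L)\|y\|+C\alpha s^2$. For small $\alpha$ and large $L$ it follows that
$$
\Delta c_j=\nu h^{\rm T}(sx+y)\ge\nu s/(2\kappa),
$$
while $w_j$ is unchanged. On each line parallel to $v$, the event in question is therefore confined, within the box, to two intervals of length $\lesssim t/\rho$. □

*Completion of the proof.* As in Li & Singer (2018), we first limit the number of coordinates that can change within a short interval. We may assume that $\|b\|_\infty\le2L$. Then $\|\dot r\|\lesssim p^{1/2}$ by (3), and $w_k=|c_k|/\lambda\lesssim p^{1/2}$ for any coordinate that changes status.

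Let $L_1=(pL)^2$. Divide $[1/L,L]$ into intervals of length $\zeta$, of the order of a negative power of $L_1$ with exponent depending only on $\gamma$. Take $\zeta$ so small that a coordinate changing status in an interval has $d_k\le L_1^{-a_1}$ at its left end.

Apply Lemma A1 with $L_1$ in place of $L$ and with nothing frozen. The probability that $m_0$ coordinates change in some interval is at most $C(L/\zeta)p^{m_0}L_1^{-m_0}$, which is at most $C/L$ for a suitable $m_0=m_0(\gamma)$. Otherwise each interval contains at most $3^{m_0}$ knots, because sign patterns do not recur.

Call $\lambda^*$ an exit of $j$ if $\beta_j$ is zero just below $\lambda^*$ and nonzero just above. The number of knots is at most $p$ plus twice the number of exits. Just below an exit, $r_j$ is constant and $|c_j|\le\lambda w_j$, with equality at $\lambda^*$. Hence
$$
w_j\le|\dot c_j|\le\nu\|\dot r\|\lesssim\nu p^{1/2}.
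$$

Freeze $F_j$ at the signs of $\beta(\lambda^*)$, which leaves the solution at $\lambda^*$ unchanged. By (3), at the left end of the interval the frozen solution has $\big||c_j|-\lambda w_j\big|\lesssim\nu\zeta p^{1/2}$.

Choose $m=m(\gamma,\epsilon)$ with $L^{-m}\le\zeta$, which is possible because $p\le L^{1/\epsilon}$. Sum Lemma A2 over $j$, over the intervals and over the at most $3^{Cm}$ patterns. The expected number of pairs consisting of a coordinate and an interval containing one of its exits is $\lesssim p^{3/2}$. Markov's inequality completes the proof. □

### *A counting inequality*

The next lemma combines Rice's method of counting level crossings with integration by parts. Let $\omega$ denote $b$ or $(b,H)$. Suppose that $\omega$ has a density and that
$$
E\,{\rm div}\,Y=E\,\Lambda(Y)\tag{A6}
$$
for compactly supported Lipschitz fields $Y$, where $\Lambda$ is a random linear form with locally integrable norm.

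For either path, a sign pattern $\sigma$ determines $\beta$ through the equalities among the optimality conditions. The pattern is valid when the slacks in the inequalities are positive. These slacks include $\sigma_j\beta_j$ for $\sigma_j\ne0$.

**LEMMA A3.** *Suppose that for each $\sigma$, and each $j$ with $\sigma_j\neq0$, there is a smooth field $Y_j$ along which $\sigma_j\beta_j$ has derivative one and all other slacks are constant. Let $\chi(\lambda,\omega)\ge0$ be Lipschitz with compact support in $\{\lambda>0,\ \min_k|b_k|>0,\ H\succ0\}$, and let $\tau(\lambda)\in(0,\infty]$ be continuous. With $f_j=\chi|\dot\beta_j|$,*
$$
E\sum_{\rm knots}\chi\le\int E\sum_{j:\,0<|\beta_j|<\tau}\Big[\frac{f_j}\tau+\Big(1-\frac{|\beta_j|}\tau\Big)\{\Lambda(f_jY_j)-{\rm div}(f_jY_j)\}\Big]d\lambda,
$$
*where derivatives are taken with the current pattern held fixed.*

*Proof.* Apply (A6) to
$$
f_jY_j\min\{(\sigma_j\beta_j)_+/\eta,1\}\,(1-\sigma_j\beta_j/\tau)_+
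$$
times the indicator that the other slacks are positive. The indicator is admissible, being a bounded limit of smooth functions that are constant along $Y_j$. Slacks are analytic and nonconstant on each orthant, so at fixed $\lambda$ they vanish with probability zero.

Sum over $\sigma$ and $j$, integrate over $\lambda$, and let $\eta\to0$. By dominated convergence, the right side of the lemma is the limit of
$$
E\int\sum_j\eta^{-1}f_j\,1(0<|\beta_j|<\eta)\,(1-|\beta_j|/\tau)_+\,d\lambda .
$$
At every knot some nonzero $\beta_j$ tends linearly to zero from one side. Fatou's lemma gives the result. □

### *Proof of Theorem 3*

By changing signs, it suffices to do the calculations on the orthant $b>0$. Put $\tau=\lambda^{1/(1+\gamma)}$, $D={\rm diag}\{\gamma(\tau/b_k)^{1+\gamma}\}$ and $G=(H+D)^{-1}$.

The slacks are linear in $z=Hb-\lambda w$, and $\partial z/\partial b=H+D$. Along $Y_j=GHe_j$, where $e_j$ is the $j$th unit vector, $z$ has derivative $He_j$. So $\beta$ has derivative $e_j$ and $H\beta-z$ is constant. Lemma A3 applies with $\Lambda(Y)=\xi^{\rm T}Y$.

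Let $m=\sum_k\min\{b_k/\tau,(\tau/b_k)^\gamma\}^2$. Optimality gives $c_kr_k\le\lambda w_k|r_k|$, and also $c_kr_k\le|c_k|b_k$ because $c_k\beta_k\ge0$. Use the first bound when $b_k>\tau$ and the second otherwise. Summing gives
$$
\|r\|\le C\tau m^{1/2},\qquad\|\dot\beta\|\le C\tau m^{1/2}/\lambda .
$$
If $j\in\mathcal J=\{j:0<\beta_j<\tau\}$, then either $b_j\ge2\tau$ and $r_j>\tau$, or $c_j=\lambda w_j>2^{-\gamma}\tau$. Hence $|\mathcal J|\le Cm$.

Let $W=\sum_{j\in\mathcal J}(1-\beta_j/\tau)|\dot\beta_j|Y_j$. The matrices $GH$ and $DGH=H-HGH$ have norm at most $C$. So $\|(I+D)W\|\le C\|\dot\beta\|$ and $\|(I+D)Y_j\|\le C$. Also
$$
\frac{\tau}{b_k(1+D_k)}\le C\alpha_k,\qquad\alpha_k=\min\{(b_k/\tau)^\gamma,\tau/b_k\}.
$$
Apart from the cutoff $\chi\le1$, the terms of Lemma A3 are bounded as follows.

1. The first term is at most $|\mathcal J|^{1/2}\|\dot\beta\|/\tau\le Cm/\lambda$.
2. By the Cauchy–Schwarz inequality, $|\xi^{\rm T}W|\le C\lambda^{-1}m^{1/2}(\sum_k\alpha_k^2b_k^2\xi_k^2)^{1/2}$.
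3. We have ${\rm div}\,Y_j=(1+\gamma)\sum_kG_{kk}D_k(Y_j)_k/b_k$ and $0\le G_{kk}D_k\le1$. These terms contribute at most $C\sum_k|W_k|/b_k\le C\lambda^{-1}m^{1/2}\|\alpha\|$.
4. The derivative of $\dot\beta_A=-H_{AA}^{-1}w_A$ along $Y_j$ is $\lambda^{-1}H_{AA}^{-1}(DY_j)_A$. These terms contribute at most $C|\mathcal J|/\lambda\le Cm/\lambda$.

Take $\chi$ to be a cutoff in $\lambda$ times a cutoff in $N^{-1}\max_k|\log|b_k||$. Its derivative along $Y_j$ is at most $C/(N\tau)$, so its contribution vanishes as $N\to\infty$. Then let the cutoff in $\lambda$ increase to the indicator of $(0,\tau_0^{1+\gamma})$.

Finally, $d\lambda/\lambda=(1+\gamma)\,d\tau/\tau$, and for every $b$,
$$
\int_0^\infty(m+\|\alpha\|^2)\frac{d\tau}\tau\le Cp,\qquad\int_0^{\tau_0}\alpha_k^2b_k^2\,\frac{d\tau}\tau\le C\min(b_k^2,\tau_0^2).
$$
The Cauchy–Schwarz inequality gives the theorem. The argument is unchanged if $H\in\mathcal H_\kappa$ is random, provided the identity holds for fields $W(b,H)$, or if $E$ has total mass less than one. □

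### *Proof of Corollary 1*

For (i), take $\xi=H(b-\theta)$, so that $E\xi_j^2b_j^2\le C(1+\theta_j^2)$.

For (ii), $b\sim N(0,\Sigma)$ with $\Sigma=H^{-1}+{\rm diag}(\sigma_j^2)$. With $\xi=\Sigma^{-1}b$,
$$
E\xi_j^2b_j^2\le3\Sigma_{jj}(\Sigma^{-1})_{jj}\le3(\kappa+\sigma_j^2)/(\kappa^{-1}+\sigma_j^2)\le3\kappa^2 .
$$

For (iii), let $\tilde b$ minimize the quadratic term of (1) over vectors supported on $\mathcal A$. The coordinates of $b-\theta$, $\tilde b-\theta$ and $H(b-\tilde b)$ are centred normal with bounded variance. With probability $1-C/p$ they are all at most $t=C\log^{1/2}p$ in absolute value.

For small $\alpha$, $\tilde b$ then satisfies the sign constraint. Comparing criterion values shows that the restricted path $\beta^\circ$ has $\|\beta^\circ-\tilde b\|\le C\lambda\|w_{\mathcal A}\|$. For $j\notin\mathcal A$ and $\lambda\ge2t^{1+\gamma}$, it follows that
$$
|\{H(b-\beta^\circ)\}_j|\le t+C\lambda\|w_{\mathcal A}\|\le\lambda t^{-\gamma}\le\lambda w_j .
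$$
So the two paths coincide for these $\lambda$. Take $R=K^+\{(0,3t^{1+\gamma})\}$ and apply Theorem 3. □

### *Proof of Theorem 4*

*Step* 1: *integration by parts.* The gradient in $x_i$ of the log density of observation $i$ is $\psi_i=\nabla\log f(x_i)+M_i\beta_0$. Here $M_i$ is the martingale residual, with $E(M_i\mid x_i)=0$ and $E(M_i^2\mid x_i)\le1$.

Put $S=\sum_i(x_i\psi_i^{\rm T}+I)$. The matrices $x_i\nabla\log f(x_i)^{\rm T}+I$ are centred and have subexponential bilinear forms. Bernstein's inequality and a net argument bound the expected squared norm of their sum by $Cnp$. Also $E\|\sum_iM_ix_i\|^2\le Cnp$. Hence $E\|S\|^2\le Cnp$.

Replace $b$ by $e^Tb$, where $T$ is independent of the data with density $\cos^2(\pi t/2)$ on $[-1,1]$. This only multiplies the knots by $e^{(1+\gamma)T}$. The score $T'=\pi\tan(\pi T/2)$ has finite variance.

For a fixed matrix $A$, replacing each $x_i$ by $\exp(tA^{\rm T})x_i$ moves $(b,H)$ along the field
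$$
V_A=(-Ab,\ A^{\rm T}H+HA),
$$
whose divergence is $p\,{\rm tr}A$. The event that the estimator exists, with $b\neq0$ and $H\succ0$, is preserved. Differentiating the transformed densities at $t=0$ gives, for smooth $\Phi$ compactly supported in $\{b\ne0,H\succ0\}$,
$$
E\,V_A\Phi=-E\,\Phi\,{\rm tr}(A^{\rm T}S),\qquad E\,b^{\rm T}\nabla_b\Phi=E\,\Phi T' .
$$

Any vector $Y=(W,Z)$, with $Z$ symmetric, equals $V_A+a(b,0)$, where
$$
a=\frac{2b^{\rm T}HW+b^{\rm T}Zb}{2b^{\rm T}Hb},\qquad v=-H(W-ab)-\frac{Zb}2,\qquad A=H^{-1}\Big(\frac Z2+\frac{vb^{\rm T}-bv^{\rm T}}{\|b\|^2}\Big).
$$
This is checked using $v^{\rm T}b=0$. All first distributional derivatives of the law of $(b,H)$ are therefore locally finite measures, so this law has a density and the identities extend to Lipschitz $\Phi$.

Expanding $Y$ in these fields gives (A6) with $\Lambda(Y)=p\,{\rm tr}A-{\rm tr}(A^{\rm T}S)+a(p+T')$. For $H\in\mathcal H_{4\kappa}$, with $\|\cdot\|_*$ the nuclear norm,
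$$
|\Lambda(W,Z)|\le CR\,(\|Z\|_*+\|W\|/\|b\|),\qquad R=p+|T'|+\|S\|,\qquad ER^2\le Cnp.\tag{A7}
$$

*Step* 2: *the unmodified path.* For any nonzero pattern, $r\ne0$. Put
$$
Z(v)=\frac{vr^{\rm T}+rv^{\rm T}}{\|r\|^2}-\frac{(v^{\rm T}r)\,rr^{\rm T}}{\|r\|^4},
$$
so that $Z(v)r=v$. Along $Y_j=\{0,Z(\sigma_jHe_j)\}$, the vectors $b$, $w$ and $c$ are constant and $\beta$ has derivative $\sigma_je_j$.

Apply Lemma A3 with $\tau=\infty$ and $\chi=\chi_1(H)\chi_2(\lambda,b)$. Here $\chi_1$ is Lipschitz in operator norm, equal to one on $\mathcal H_\kappa$ and zero outside $\mathcal H_{2\kappa}$. The function $\chi_2$ is constant along $Y_j$, and we let it increase to the indicator of $\lambda_-/2<\lambda<2\lambda_+$.

The field $\sum_j|\dot\beta_j|Y_j$ is $\{0,Z(v)\}$ with $v=H(\sigma_j|\dot\beta_j|)_j$. By (3), $\|Z(v)\|_*\le C/\lambda$. A change in $H$ of unit Frobenius norm changes $r$ at rate at most $C\|r\|$, and $v$ at rate at most $C\|r\|/\lambda$. The derivative of $H\mapsto Z(v)$ thus has norm at most $C/\lambda$. It factors through $(r,v)$, so its rank is at most $2p$ and its trace is $O(p/\lambda)$. Therefore
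$$
E(K;\Omega)\le CE\{R\log(4\lambda_+/\lambda_-);\ H\in\mathcal H_{2\kappa}\}.
$$

To bound the logarithm, let $G$ truncate its argument at $\pm\eta$, where $\eta\le1/2$. With $u=b_j/\|b\|$, the field $W=\|b\|G(u)e_j$ has divergence
$$
uG(u)+(1-u^2)G'(u)\ge\tfrac34\,1(|u|<\eta).
$$
Apply (A6) and (A7), with a cutoff in $H$ and a slowly varying cutoff in $\log\|b\|$. This gives ${\rm pr}(|b_j|<\eta\|b\|,\ H\in\mathcal H_{2\kappa})\le Cn\eta$. Hence $E\{\log^2(4\lambda_+/\lambda_-);\ H\in\mathcal H_{2\kappa}\}\le C\log^2n$, and the first assertion follows by the Cauchy–Schwarz inequality.

*Step* 3: *the sign-preserving path.* By (A7), $\Lambda(W,0)=\xi^{\rm T}W$ with $\|\xi\|\le CR/\|b\|$. Let $\chi(b)\in[0,1]$ equal one for $\|b\|\ge n^{1/2}/(e\kappa)$ and zero below half that value, with $\|\nabla\chi\|\le Cn^{-1/2}$.

Under the measure $\chi^21_\Omega\,dP$, the identity of Theorem 3 holds with $\xi-2\nabla\chi/\chi$ in place of $\xi$. The squared norm of this vector has integral at most $C\,ER^2/n\le Cp$. Theorem 3, with $e\tau_0$ in place of $\tau_0$, gives the second assertion. □
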